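# Learning from arbitrary labels in a changing environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of binary labels when the examples are drawn independently from an unknown, changing sequence of distributions and the labels are chosen by an adversary. For every class of VC-dimension $d$ we give one strategy, with no tuning parameters, whose regret on every distribution sequence is $O(\sum_t\sqrt{\nu_t})$. Here $\nu_t$ measures how little of the $t$-th distribution has appeared in earlier ones. When consecutive distributions are within $\gamma$ in total variation, we determine the optimal regret per trial over classes of dimension $d$: it is $\Theta\big(\sqrt{d\gamma\log(1/(d\gamma))}\big)$ for $e^{-d}\le\gamma\le 1/(8d)$. For smaller drift the logarithm gives way to an iterated logarithm. As $\gamma\to0$, every class of finite VC-dimension and infinite Littlestone dimension has optimal rate between constant multiples of $\sqrt{\gamma\log\log(1/\gamma)}$ and $\sqrt{\gamma}\,\log\log(1/\gamma)$.

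## 1 Introduction

Bartlett and Helmbold [4] asked how well one can predict when the distribution of the examples drifts by $\gamma$ per trial. With noise-free labels they obtained mistake rate $O(\sqrt{d\gamma})$ for $\gamma\ge e^{-d}$, and a logarithmically weaker rate for smaller $\gamma$. Their bounds were polynomially weaker when the labels were noisy or only the average drift was known. Long [16] later removed the logarithm, and showed that $(d\gamma)^{1/3}$ is the optimal excess error when the joint distribution of examples and labels drifts.

All of these results require the labeling mechanism to change slowly. We keep the drifting distribution of examples and remove every assumption on the labels. The best function for each individual trial is then out of reach, so we measure regret against the best single function in hindsight.

Our main result (Theorem 4) holds for every distribution sequence. Let $p_s$ be the density used on trial $s$, and define the *age* of a point on trial $t$ by
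$$a_t(x)=\sum_{s\le t}\min\{1,\,p_s(x)/p_t(x)\}.$$
One strategy, which knows only the class, has regret
$$O\left(\sum_{t=1}^T\sqrt{E\,\frac{d}{d+a_t(x_t)}}\right).$$

If the average drift is at most $\gamma$, this gives regret $O\big(\sqrt{d\gamma\log(1/(d\gamma))}\big)$ per trial (Theorem 5). For $\gamma\ge e^{-d}$ the bound is optimal, logarithm included, even when the drift is steady and its rate is known (Theorem 9). For smaller $\gamma$ the same strategy does better (Theorem 7), so the threshold $e^{-d}$ marks a real change of behavior in this model. However, no class of infinite Littlestone dimension has rate $O(\sqrt\gamma)$ (Theorem 10).

Bartlett and Helmbold were concerned that an adversary might save up drift and spend it all at once. With arbitrary labels, steady drift is the more harmful kind. If the distribution is replaced outright every $2/\gamma$ trials and is otherwise constant, Theorem 4 gives rate $O(\sqrt{d\gamma})$, below our lower bounds for steady drift.

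Random examples with adversarial labels were studied by Lazaric and Munos [15], who obtained regret $O(\sqrt{dT\log T})$ for a fixed unknown distribution. Wu, Grama and Szpankowski [18] allow a bounded number of distributions. Aberlé, Quinn and Saday [1] treat abrupt changes with noise-free labels.

The closest earlier result is due to Blanchard [6], following [7, 12]. He obtains regret $\sqrt{dT/\sigma}$, up to powers of $\log T$, when all the distributions have density at most $1/\sigma$ with respect to one unknown probability measure. A drifting sequence has this property with $1/\sigma\le1+\gamma T/2$, so the exponent $1/2$ already follows from his work. The bound for individual sequences, the exact rate and the iterated logarithm do not.

The bound for individual sequences can be polynomially smaller. If all but $K$ of the distributions coincide, it is $O(\sqrt{dT}+K)$, whereas $1/\sigma$ may be $K+1$. On the other hand, [6, 18] allow the distributions to react to past trials. Ours are fixed in advance, as in [4].

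Several ingredients have precedents. The strategy follows a regularized leader and is a form of online chaining [9]. Its regularizer resembles the chained mutual information of [3, 19]. Comparisons between information and prediction error appear in [11, 13], weighted samples for drift in [17], and counting potentials on unlabeled examples in [10].

Section 2 gives the model. Section 3 describes the strategy and proves the general bound, which Section 4 applies to drift. Section 5 contains the lower bounds.

## 2 Definitions and Notation

Let $F$ be a class of functions from $X$ to $\{0,1\}$. Unless we say otherwise, its VC-dimension $d$ satisfies $1\le d<\infty$. As in [4], we assume that the sets and functions we consider are measurable. The letter $C$ denotes an absolute constant that may change from line to line.

A sequence $\mathbf P=(P_1,\dots,P_T)$ of distributions on $X$ is fixed in advance and hidden from the learner. Trial $t$ proceeds as follows.

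1. An example $x_t$ is drawn from $P_t$, independently of everything earlier.
2. The strategy sees $x_t$ and chooses its probability $\hat y_t$ of predicting 1.
3. An adversary, who knows $\mathbf P$ and all that has happened, reveals $y_t\in\{0,1\}$.

The *regret* is
$$\mathrm{Reg}_T=E\left[\sum_{t=1}^T|\hat y_t-y_t|-\min_{f\in F}\sum_{t=1}^T|f(x_t)-y_t|\right].$$

Let $p_t$ be the density of $P_t$ with respect to a common dominating measure. The *drift* is $\gamma_t=d_{TV}(P_t,P_{t+1})=\int|p_t-p_{t+1}|$. The *regret rate* of $F$ is
$$\rho_F(\gamma)=\limsup_{T\to\infty}\frac1T\,\inf\sup\mathrm{Reg}_T,$$
where the infimum is over strategies, and the supremum is over adversaries and sequences with $\max_t\gamma_t\le\gamma$.

The age $a_t(x)$ is defined where $p_t(x)>0$, and lies in $[1,t]$. The *novelty* of trial $t$ is
$$\nu_t=E\,\frac{d}{d+a_t(x_t)}\ \ge\ \frac d{d+t}.$$

Let $\mathcal D$ be the family of sets $\{x:f(x)\ne f'(x)\}$ with $f,f'\in F$. We use four standard facts.

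**(F1)** By Sauer's lemma, the logarithm of the number of labelings of $n$ points by $F$ is at most $2d\ln(1+n/d)$.

**(F2)** A set $H\subseteq\{0,1\}^n$ of VC-dimension at most $d$ contains at most $d|H|$ unordered pairs at Hamming distance one [14].

**(F3)** For fixed points $x_s$, weights $w_s$ and independent fair signs $\xi_s$, the entropy bound [8] gives
$$E\sup_{D\in\mathcal D}\Big|\sum_s\xi_sw_s1_D(x_s)\Big|\le C\sqrt d\,\|w\|_2.$$

**(F4)** If $\tau>0$ and $h\le\tau$ is bounded, then for distributions $Q,Q'$,
$$E_{Q'}h-\tau\,\mathrm{KL}(Q'\|Q)\le\tau\ln E_Qe^{h/\tau}\le E_Qh+E_Qh^2/\tau.$$

## 3 The Subsampling Strategy

The strategy maintains a distribution over labelings of the examples seen so far. It favors labelings that have predicted well. It is regularized by a prior, and by the information that noisy subsamples of every density carry about the labeling.

### 3.1 A prior on label sequences

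The strategy gives each trial an independent uniform *color* $c_t\in\mathbb Z/3\mathbb Z$. For $V\subseteq F$ and a finite multiset $R$ of points, let $N(V,R)$ be the number of labelings of $R$ by $V$.

Given a color $c$, a trial $t$ and $u\in\{0,1\}^{t-1}$, put
$$V=\{f\in F: f(x_s)=u_s\text{ whenever }s<t,\ c_s=c\},\qquad R=\{x_s:s<t,\ c_s=c+1\}.$$
When $V\ne\emptyset$, let $N=N(V,R)$ and $N_b=N(\{f\in V:f(x_t)=b\},R)$. Then $N_0+N_1=N(V,R+x_t)$. The *ambiguity* is
$$\alpha^c_t(u)=\frac{N_0+N_1}{N}-1\in[0,1].$$
Taking $c=c_t$, define distributions $q_t$ on $\{0,1\}^t$ by
$$q_t(u,b)=q_{t-1}(u)\,\frac{N_b}{N_0+N_1},$$
starting from the point mass $q_0$ on the empty sequence. On each color class, a sequence in the support of $q_t$ agrees with some member of $F$.

We identify $f\in F$ with its label sequence, and write
$$A=\max_{f\in F}\sum_c\sum_{t=1}^T\alpha_t^c(f).$$

**Lemma 1:** *Every $f\in F$ has $\ln(1/q_T(f))\le A$. For any positive numbers $\theta_1,\dots,\theta_T$,*
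$$EA\le Cd\ln(1+T/d)+C\sum_{t=1}^T\left(P_t(a_t\le\theta_t)+\frac d{\theta_t}\right).$$

The proof is in the Appendix.

### 3.2 Noisy subsamples

Let $U$ be a random vector in $\{0,1\}^n$. Obtain $Z$ by flipping each coordinate independently with probability $1/4$. Give the coordinates independent uniform marks $\mu_s\in(0,1)$. For $k\ge0$, let $Y_k$ consist of all the marks, together with those $Z_s$ for which $\mu_s\le4^{-k}$. Thus $Y_{k+1}$ is a function of $Y_k$.

For nonnegative weights $w$, define
$$e_{s,k}=E\,\mathrm{Var}(U_s\mid Y_k),\qquad \mathcal E(w)=\sum_{k\ge0}\sum_s2^{-k}w_se_{s,k}.$$
Let $\mathcal E_\lambda(w)$ be the part of this sum in which $2^{-k}=\lambda w_s$.

**Lemma 2:** *Suppose that the restriction of $U$ to a set $K$ of coordinates takes values in a class of VC-dimension at most $d$.*

*(a) Order $K$, fix $r_s\in[0,1]$, and call $s\in K$ revealed if $\mu_s\le r_s$. Let $O_s$ list the revealed coordinates before $s$ and their $Z$-values. Then*
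$$\sum_{s\in K}r_s\,E\,\mathrm{Var}(U_s\mid O_s)\le4d\ln\Big(1+\sum_{s\in K}r_s/d\Big).$$

*(b) If $w$ is supported on $K$, then for every $\lambda>0$,*
$$\mathcal E_\lambda(w)\le\frac{4d}{\lambda}\ln\left(1+\frac{\lambda^2\|w\|_2^2}{d}\right).$$
*Moreover, $\mathcal E(w)\le C\sqrt d\,\|w\|_2$.*

**Proof** For a fixed revealed set $S$, (F1) gives $I(U;Z_S)\le H(U_S)\le2d\ln(1+|S|/d)$. By the chain rule, the average of the left side over $S$ is $\sum_sr_sI(U_s;Z_s\mid O_s)$. Given $U_s$, the bit $Z_s$ has mean $1/4+U_s/2$. Pinsker's inequality therefore gives
$$I(U_s;Z_s\mid O_s)\ge\tfrac12E\,\mathrm{Var}(U_s\mid O_s).$$
Jensen's inequality completes (a).

For (b), order the coordinates by increasing weight. Set $r_s=\lambda^2w_s^2$ if $\lambda w_s=2^{-k}$ for some integer $k\ge0$, and $r_s=0$ otherwise. In the first case, every earlier coordinate has $r_{s'}\le4^{-k}$, so $O_s$ is a function of $Y_k$. Hence $E\,\mathrm{Var}(U_s\mid O_s)\ge e_{s,k}$. Since $2^{-k}w_s=r_s/\lambda$, part (a) bounds $\mathcal E_\lambda$.

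To bound $\mathcal E$, round the positive weights up to integer powers of two and sum over $\lambda\in\{2^i:i\in\mathbb Z\}$. The terms decay geometrically on both sides of $\lambda=\sqrt d/\|w\|_2$. □

### 3.3 The strategy, and an upper bound

Put $\tau=192$. For $u$ in the support of $q_t$, define
$$G_t(u)=\sum_{s\le t}\Big(|\hat y_s-y_s|-|u_s-y_s|-32\,\alpha_s^{c_s}(u_1,\dots,u_{s-1})\Big).$$
For a distribution $\pi$ on this support, let $U\sim\pi$ and define
$$\Psi_t(\pi)=E\,G_t(U)-\tau\,\mathrm{KL}(\pi\|q_t)+\sum_{k\ge0}2^kI(U;Y_k).$$

A fixed nonempty set $S$ is the set observed in $Y_k$ with probability at most $4^{-k}$. The last sum is therefore a finite nonnegative combination of the functions $I(U;Z_S)$, which are smooth on the whole simplex. So $\Psi_t$ has a maximizer $\pi_t$. The relative entropy has infinite slope at the boundary, so $\pi_t$ is interior. Write $\Phi_t=\Psi_t(\pi_t)$.

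On trial $t$, the *subsampling strategy* extends $U\sim\pi_{t-1}$ by a bit $B\sim q_t(\cdot\mid U)$ and outputs
$$\hat y_t=EB.$$

Say that a pair $(w,\epsilon)$ *dominates* trial $t$ if $w\ge0$ is supported on the earlier trials of color $c_t$, and
$$P_t(D)\le\sum_{s<t}w_s1_D(x_s)+\epsilon\qquad\text{for all }D\in\mathcal D.$$
Such pairs appear only in the analysis, so they may be random and may depend on $\mathbf P$.

**Lemma 3:** *If $(w^t,\epsilon_t)$ dominates trial $t$ for each $t$, then*
$$\mathrm{Reg}_T\le224\,EA+8\sum_{t=1}^TE\big[\mathcal E(w^t)+\epsilon_t\big],$$
*where $\mathcal E(w^t)$ is computed for $U\sim\pi_{t-1}$.*

**Proof** We first bound $\Phi_t-\Phi_{t-1}$ with the examples, colors and labels held fixed. Write $\pi=\pi_{t-1}$. For a distribution $\sigma$ of $U$, let $\sigma^k$ be the resulting law of $Y_k$.

The function $I_\sigma(U;Y_k)+\mathrm{KL}(\sigma^k\|\pi^k)$ is linear in $\sigma$. So is $\mathrm{KL}(\sigma\|q_{t-1})-\mathrm{KL}(\sigma\|\pi)$. Both $\Psi_{t-1}$ and the divergences from $\pi$ are stationary at the interior point $\pi$. Hence
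$$\Psi_{t-1}(\sigma)=\Phi_{t-1}-\tau\,\mathrm{KL}(\sigma\|\pi)-\sum_k2^k\,\mathrm{KL}(\sigma^k\|\pi^k).\tag{3.1}$$

Let $\bar\pi$ be the law of $(U,B)$ used by the strategy. Unmarked expectations below are under $\bar\pi$, and $Y_k$ observes only $U$. Put
$$m_k=E[B\mid Y_k],\qquad v_k=E(B-m_k)^2,\qquad v=\sum_k2^{-k}v_k.$$
Also put $\xi=2y_t-1$ and $\alpha=\alpha_t^{c_t}(U)$, so that $G_t-G_{t-1}=\xi(B-\hat y_t)-32\alpha$.

Let $E'$ denote expectation under $\pi_t$, and let $\sigma$ be its marginal on $U$. Under $\pi_t$, appending $B$ and its noisy copy $Z_t$ increases the $k$-th information by $4^{-k}I(B;Z_t\mid Y_k)$. Bounding relative entropy by $\chi^2$-divergence,
$$I(B;Z_t\mid Y_k)\le E'\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac14+\tfrac B2\big)\Big\|\mathrm{Ber}\big(\tfrac14+\tfrac{m_k}2\big)\Big)\le\tfrac43E'(B-m_k)^2.$$

For all sufficiently large $k$, no coordinate is observed and $m_k=\hat y_t$. Thus $B-\hat y_t=(B-m_0)+\sum_k(m_k-m_{k+1})$. Define
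$$h=\xi(B-m_0)-32\alpha+\tfrac43\sum_k2^{-k}(B-m_k)^2.$$
By (3.1) and the chain rule for relative entropy,
$$\Phi_t-\Phi_{t-1}\le\Big(E'h-\tau\,\mathrm{KL}(\pi_t\|\bar\pi)\Big)+\sum_k\Big(E'\xi(m_k-m_{k+1})-2^k\,\mathrm{KL}(\sigma^k\|\pi^k)\Big).$$

The difference $m_k-m_{k+1}$ is a function of $Y_k$, with mean zero and second moment at most $v_{k+1}$. By (F4), the sum over $k$ is at most $\sum_k2^{-k}v_{k+1}\le2v$.

For the first term we have $h\le\tau$, and
$$Eh=\tfrac43v-32E\alpha,\qquad Eh^2\le14v+3\cdot32^2E\alpha.$$
Applying (F4) again gives
$$\Phi_t-\Phi_{t-1}\le4v-16E\alpha.\tag{3.2}$$

Next we replace $B$ by the value of a function chosen before $x_t$ is seen. Given $U$, take $V$ and $R$ as in Section 3.1 with $c=c_t$. Fix one representative in $V$ for each of the $N$ labelings of $R$, and let $g$ be a uniformly random representative.

We have $N_b\ge N\Pr(g(x_t)=b\mid U)$, so $q_t(b\mid U)\ge\Pr(g(x_t)=b\mid U)/(1+\alpha)$. Thus, given $U$, we can couple $B$ and $g(x_t)$ to differ with probability at most $\alpha$. It follows that
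$$v_k\le2E\alpha+2E\,\mathrm{Var}(g(x_t)\mid Y_k).$$
Substituting in (3.2),
$$\Phi_t-\Phi_{t-1}\le8\Delta_t(x_t),\qquad\text{where}\quad\Delta_t(x)=\sum_k2^{-k}E\,\mathrm{Var}(g(x)\mid Y_k).$$

The function $\Delta_t$ is determined by the earlier trials and $c_t$, so it is independent of $x_t$. Take two copies $(U,g)$ and $(U',g')$ that are conditionally independent given $Y_k$. Since $g$ agrees with $U$ on the support of $w^t$, domination gives
$$\int E\,\mathrm{Var}(g(x)\mid Y_k)\,dP_t(x)=\tfrac12E\,P_t(g\ne g')\le\sum_sw^t_se_{s,k}+\epsilon_t/2.$$
Hence $\int\Delta_t\,dP_t\le\mathcal E(w^t)+\epsilon_t$.

Finally, evaluate $\Psi_T$ at the point mass on $f$. By Lemma 1, for every $f\in F$,
$$\sum_t\big(|\hat y_t-y_t|-|f(x_t)-y_t|\big)\le\Phi_T+(32+\tau)A.$$
Since $\Phi_0=0$, summing the increments and averaging over the trials completes the proof. □

The following theorem is our main result.

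**Theorem 4:** *For every class of VC-dimension $d$, every $T$, every distribution sequence and every adversary, the subsampling strategy satisfies*
$$\mathrm{Reg}_T\le C\sum_{t=1}^T\sqrt{\nu_t}.$$

**Proof** Fix $t$. For $s<t$, let $w_s=0$ if $p_t(x_s)=0$, and otherwise
$$w_s=3\cdot1[c_s=c_t]\,\frac{\min\{1,p_t(x_s)/p_s(x_s)\}}{d+a_t(x_s)}.$$
Condition on $c_t$, so that the pairs $(x_s,w_s)$ are independent. Since $\sum_{s<t}\min\{p_s,p_t\}=(a_t-1)p_t$, we have
$$E\sum_sw_s1_D(x_s)=\int_D\frac{a_t-1}{d+a_t}\,dP_t\ge P_t(D)-2\nu_t,$$
and
$$E\|w\|_2^2\le3\int\frac{a_t-1}{(d+a_t)^2}\,dP_t\le\frac{3\nu_t}d.$$
By symmetrization and (F3), the expected supremum over $D\in\mathcal D$ of the deviation of $\sum_sw_s1_D(x_s)$ from its mean is at most $C\sqrt{\nu_t}$. So $(w,\epsilon)$ dominates trial $t$ for some $\epsilon$ with $E\epsilon\le C\sqrt{\nu_t}$. Lemma 2, applied to the earlier trials of color $c_t$, gives $E\,\mathcal E(w)\le C\sqrt{\nu_t}$.

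In Lemma 1 take $\theta_t=d/\sqrt{\nu_t}$. Markov's inequality gives $P_t(a_t\le\theta_t)\le\nu_t(1+\theta_t/d)\le2\sqrt{\nu_t}$. Also
$$d\ln(1+T/d)\le\sum_t\frac{d}{d+t-1}\le2\sum_t\nu_t.$$
Thus $EA\le C\sum_t\sqrt{\nu_t}$, and Lemma 3 gives the result. □

## 4 Upper Bounds

Every bound in this section is achieved by the same strategy, which is told nothing about the drift. The first uses a harmonic summation of the kind found in [7].

**Theorem 5:** *Let $W=\int\max_tp_t$. Then $W\le1+\frac12\sum_t\gamma_t$, and the subsampling strategy satisfies*
$$\mathrm{Reg}_T\le C\sqrt{dTW\ln\left(1+\frac T{dW}\right)}.$$
*In particular, if $\sum_t\gamma_t\le\gamma T$ and $T\ge2/\gamma$, then*
$$\mathrm{Reg}_T\le CT\sqrt{d\gamma\ln\big(1+1/(d\gamma)\big)}.$$

**Proof** The bound on $W$ follows from $\max_tp_t\le p_1+\sum_t(p_{t+1}-p_t)_+$.

For $z\ge0$, let $n_t(x,z)$ be the number of $s\le t$ with $p_s(x)>z$. Then $a_t(x)$ is the average of $n_t(x,z)$ over $0\le z<p_t(x)$. By convexity,
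$$\sum_t\nu_t\le\iint\sum_{t:\,p_t(x)>z}\frac d{d+n_t(x,z)}\,dz\,dx\le\iint d\ln\left(1+\frac{n_T(x,z)}d\right)dz\,dx.$$
The set where $n_T>0$ has measure $W$, and $\iint n_T=T$. By concavity, the right side is at most $dW\ln(1+T/(dW))$. Theorem 4 and the Cauchy–Schwarz inequality give the first regret bound. That bound increases with $W$, so substituting $W\le\gamma T$ gives the second. □

Bartlett and Helmbold note that Kullback–Leibler drift can be handled by converting it to total variation. Here a direct argument is better, because it avoids the logarithm.

**Corollary 6:** *If $\mathrm{KL}(P_t\|P_{t+1})\le\kappa\le1$ for all $t$, then $\mathrm{Reg}_T\le C\sqrt d\,(\sqrt T+T\kappa^{1/4})$.*

**Proof** Relative entropy bounds squared Hellinger distance, so $\|\sqrt{p_s}-\sqrt{p_t}\|_2\le(t-s)\sqrt\kappa$ for $s\le t$. Hence $P_t(p_s<p_t/4)\le4(t-s)^2\kappa$.

If $n\le t$ and $a_t(x)<n/8$, then more than half of the last $n$ trials have $p_s(x)<p_t(x)/4$. So $P_t(a_t<n/8)\le8n^2\kappa$. Summing over powers of two $n\le\min\{t,\kappa^{-1/2}\}$ gives $E[1/a_t(x_t)]\le C(1/t+\sqrt\kappa)$. Now apply Theorem 4. □

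For very small drift, the examples fall into many classes of different ages. The next proof uses the fact that a class of dimension $d$ cannot label all of these independently.

**Theorem 7:** *For $0<\gamma\le1$,*
$$\rho_F(\gamma)\le Cd\sqrt\gamma\,\ln\left(2+\frac{\ln(1/\gamma)}d\right).$$

**Proof** Fix $t\ge2/\gamma$. The earlier trials are dominated by $(0,1)$ and do not affect the rate. We first claim that
$$P_t(a_t\le\theta)\le\gamma\theta\qquad\text{for all }\theta>0.\tag{4.1}$$
We may assume $\theta\le1/\gamma$. Put $n=\lceil2\theta\rceil\le t$. The sum of $1-\min\{1,p_s/p_t\}$ over $t-n<s\le t$ has $P_t$-mean at most $n(n-1)\gamma/4$. It is at least $n/2$ when $a_t\le\theta$, so Markov's inequality gives (4.1).

Choose an integer $j_0\ge0$ so that $\eta=2^{-j_0}$ satisfies $\eta^2\le\gamma<4\eta^2$. Lemma 1 with $\theta_t=1/\eta$ gives $EA\le Cd\eta T+o(T)$, uniformly over the distribution sequences. It remains to find a suitable dominating pair.

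*The weights.* Define $\ell=j_0+1$ age classes by
$$X_j=\{2^j\le a_t-1<2^{j+1}\}\quad(j_0\le j<2j_0),\qquad X_{2j_0}=\{a_t-1\ge2^{2j_0}\}.$$
By (4.1), $P_t(X_j)\le C\eta^22^j$, and the remaining points have probability at most $C\eta$.

If $s<t$ has color $c_t$ and $x_s\in X_j$, put $s$ in a set $S_j$ with probability
$$\min\{1,p_t(x_s)/p_s(x_s)\}\cdot\frac{2^j}{a_t(x_s)-1},$$
independently for different $s$. Let $M_j(D)$ count the $s\in S_j$ with $x_s\in D$. Then
$$EM_j(D)=2^jP_t(D\cap X_j)/3,\qquad E|S_j|\le C\eta^24^j.$$

Take an independent copy $M'_j$, and swap the two copies of each trial at random. We have $\frac12(e^{1/2}+e^{-3/2})<1$. So for each fixed $D$, the variable $\exp((M_j'(D)-3M_j(D))/2)$ has mean at most one over the swaps. By (F1), applied to the selected points of both copies,
$$E\sup_{D\in\mathcal D}\big(EM_j(D)-3M_j(D)\big)\le8d\ln(1+2E|S_j|/d).$$
Let $w_s=2^{-j}$ for $s\in S_j$, and $w_s=0$ for unselected trials. It follows that $(9w,\epsilon)$ dominates trial $t$ for some $\epsilon$ with
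$$E\epsilon\le C\eta+Cd\sum_{j\ge j_0}2^{-j}\ln(2+\eta^24^j)\le Cd\eta.$$

Let $\Gamma=\max\{1,\max_j|S_j|/(\eta^24^j)\}$. Since $\mathrm{Var}|S_j|\le E|S_j|$, we have
$$E\Gamma\le C+C\sum_{j\ge j_0}(\eta^24^j)^{-1/2}\le C.$$
Also $\|w\|_2^2\le\Gamma\eta^2\ell$. We now fix the sets $S_j$ and bound $\mathcal E(w)=\sum_\lambda\mathcal E_\lambda(w)$.

*Case 1: $\lambda=2^i/\eta$ with $i\ge0$.* By Lemma 2(b), these terms sum to at most
$$\sum_{i\ge0}4d\eta2^{-i}\ln(1+4^i\Gamma\ell/d)\le C\Gamma d\eta\ln(2+\ell/d).$$

*Case 2: $\lambda=2^{-i}/\eta$ with $i\ge1$.* For $s\in S_j$, the relevant index $k$ satisfies $4^{-k}=4^{-i-j}/\eta^2$. Apply Lemma 2(a) to the sets $S_j$ with $j$ in one residue class modulo $i$. Order them by decreasing $j$, and take
$$r_s=\frac1{2\Gamma\eta^24^j}\qquad(s\in S_j).$$
The $r_s$ sum to at most $1/2$ on each $S_j$. Thus, with probability at least $1/2$ and independently of the other classes, no earlier coordinate in the class of $s$ is revealed. Coordinates in earlier classes have $r_{s'}\le4^{-k}$. Therefore $E\,\mathrm{Var}(U_s\mid O_s)\ge e_{s,k}/2$.

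Since $2^{-k}w_s=2\lambda\Gamma\eta^2r_s$, summing over the $i$ residue classes gives
$$\mathcal E_\lambda(w)\le16\,i\,2^{-i}\,\Gamma d\eta\ln(1+\ell/d).$$

Together the two cases give $E\,\mathcal E(w)\le Cd\eta\ln(2+\ell/d)$. Lemma 3 completes the proof. □

## 5 Lower Bounds

Both lower bounds come from a *coin game* with parameters $n$ and $N$. The game is played in rounds, each consisting of $n$ stages and starting with an empty table. In each stage the player adds $N$ slots to the table, each holding a point of $X$. The points may repeat and may depend on earlier coins. Then every slot on the table receives a fresh fair coin $\xi\in\{-1,1\}$.

After the last round the player chooses one $f\in F$. The score is the sum of $\xi f(x)$ over all coins, where $x$ is the point in the coin's slot.

**Lemma 8:** *Suppose that for every number $b$ of rounds the player can obtain expected score at least $bS\ge0$. If $\gamma\ge2/(n^2N)$, then $\rho_F(\gamma)\ge S/(6n^2N)$.*

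**Proof** Play the game in advance, and construct $\mathbf P$ from the outcome. Initially all probability is on an arbitrary fixed point $z$. For each stage, spend $nN$ trials moving probability $1/(nN)$ from $z$ to each new slot at a constant rate. Then hold the distribution fixed for $nN$ trials. At the end of a round, spend $n^2N$ trials moving the probability back to $z$. A round takes $3n^2N$ trials, and the drift never exceeds $2/(n^2N)$.

The first time a slot is drawn during a holding period, the adversary uses that slot's coin for the stage as $2y_t-1$. All other labels are fresh fair bits. (If a point occupies several slots, the adversary samples the slot from its conditional distribution given $x_t$.)

Each label is fair given what the learner has seen, so the learner's expected loss is $T/2$. Since $|f(x_t)-y_t|=y_t-(2y_t-1)f(x_t)$, the regret is at least $E\sum_t(2y_t-1)f(x_t)$ for the player's $f$. The fresh labels contribute zero. Each game coin is used with the same probability $1-(1-1/(nN))^{nN}\ge1/2$, independently of the game. The regret is therefore at least $bS/2$ on average over the game's outcomes, and hence for some fixed outcome. □

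### 5.1 Moderate drift

The player will hold a competition between two alternatives at each of $J$ time scales. All the competitions use the same points, and only $J$ of them are undecided at any moment.

**Theorem 9:** *If $d\ge2$ and $0<\gamma\le1/(8d)$, there is a class $F$ of VC-dimension at most $d$ with*
$$\rho_F(\gamma)\ge\frac1C\sqrt{d\gamma\,\min\{d,\ \ln(1/(d\gamma))\}}.$$

**Proof** Let $J=\min\{d-1,\lfloor\log_8(1/(d\gamma))\rfloor\}\ge1$ and $n=2^J$. Number the stages consecutively across rounds. A *block* is a dyadic interval of $2^j$ stages, where $1\le j\le J$.

*The class.* A *decision* for a block $I$ of length $2^j$ is a map $\omega_I:\{0,1\}^{J-j}\to\{0,1\}$. A *plan* $\omega$ gives a decision for every block. It assigns bits to the blocks from the longest to the shortest: the bit of $I$ is $\omega_I$ applied to the bits of the blocks strictly containing $I$.

The *address* $\sigma_i(\omega)\in\{0,1\}^J$ lists the bits of the blocks containing stage $i$. Let $\omega^{<i}$ list the decisions of the blocks that end before stage $i$. The domain consists of triples $(i,r,\phi)$, where $r$ is a possible value of $\omega^{<i}$ and $\phi\in\{0,1\}^J$. Define
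$$f_\omega(i,r,\phi)=\begin{cases}\langle\phi,\sigma_i(\omega)\rangle\bmod2&\text{if }r=\omega^{<i},\\0&\text{otherwise.}\end{cases}$$

This class has VC-dimension at most $J+1$. To see this, take a shattered set of size $m$, and a point $(i,r,\phi)$ in it with $i$ largest. Every function equal to 1 there has $\omega^{<i}=r$. Now $r$ and $\sigma_i(\omega)$ determine the bit of every block that starts by stage $i$, because such a block either contains $i$ or has its decision in $r$. They therefore determine $f_\omega$ on the shattered set. Hence $2^{m-1}\le2^J$.

*The player.* The player builds the plan during the game. In stage $i$ it adds $L$ copies of each point $(i,\omega^{<i},\phi)$, making $N'=L2^J$ slots. The *inner coins* of an interval of stages are those tossed in that interval for slots added in that interval.

For a block $I$, let $R_I(\sigma,\beta)$ be the score on its inner coins when the blocks strictly containing $I$ have bits $\sigma$, the block $I$ has bit $\beta$, and the blocks inside $I$ follow their decisions. When $I$ ends, the player sets $\omega_I(\sigma)$ to a maximizing $\beta$ for each $\sigma$, treating shorter blocks first. By induction, this decision depends only on the inner coins of $I$.

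We claim that if $|I|=2^j$, then for every $\sigma$,
$$E\max_\beta R_I(\sigma,\beta)\ge j2^j\sqrt{N'}/8.\tag{5.1}$$
Condition on the inner coins of the two halves of $I$. The remaining $4^{j-1}N'$ inner coins of $I$ are tossed in the second half for slots added in the first. They are still independent and fair, and the labels of those slots under each choice of $\beta$ are now fixed. So they add zero to each expected score. By induction, starting from mean zero for a single stage,
$$ER_I(\sigma,\beta)\ge(j-1)2^j\sqrt{N'}/8.$$

The two values of $\beta$ give different addresses at every stage of $I$, and hence different labels on exactly half of each stage's slots. Conditionally, $R_I(\sigma,1)-R_I(\sigma,0)$ is therefore a constant plus a sum of $4^jN'/8$ independent fair signs. By symmetry and Khintchine's inequality, a constant plus $m$ such signs has expected absolute value at least $\sqrt{m/2}$, which here is $2^j\sqrt{N'}/4$. The identity $\max\{a,b\}=(a+b+|a-b|)/2$ proves (5.1).

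*The parameters.* Let $F$ be the product of $D=\lfloor d/(J+1)\rfloor\ge d/(4J)$ copies of this class on disjoint domains. Play the copies in parallel, so that $N=DN'$. By (5.1), we may take $S=Jn\sqrt{DN}/8$.

Since $D8^J\le1/\gamma$, we can choose $L$ so that $n^2N=LD8^J$ lies between $2/\gamma$ and $3/\gamma$. Lemma 8 gives
$$\rho_F(\gamma)\ge\frac{J\sqrt D}{48\sqrt{n^2N}}\ge\frac{\sqrt{dJ\gamma}}{170}.\qquad\square$$

### 5.2 Very small drift

We use a theorem of Shelah and Hodges (see [2]). If $F$ has infinite Littlestone dimension, then for every $m$ there are points $z_1,\dots,z_m$ and functions $f_0,\dots,f_m\in F$ with $f_j(z_i)=1$ exactly when $i\le j$.

**Theorem 10:** *There is an absolute constant $\gamma_0>0$ such that, for every class $F$ of infinite Littlestone dimension and every $0<\gamma\le\gamma_0$,*
$$\rho_F(\gamma)\ge\frac1C\sqrt{\gamma\ln\ln(1/\gamma)}.$$

**Proof** We play the coin game with the thresholds $x\mapsto1[x<\theta]$ on the real line. For a fixed number of rounds, only finitely many points can arise, so the play transfers to $F$. Take $N=1$ and $n=2^J$, where $J$ is least with $n^2\ge2/\gamma$.

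The player uses a recursive procedure for dyadic intervals of stages. The procedure receives an open real interval $O$, places its points in $O$, and returns an open subinterval containing none of them. All thresholds in that subinterval label the points alike.

For a single stage, it places a point in $O$ and returns the part of $O$ to its left. For a longer interval, it runs the first half in $O$, and the second half in the interval returned by the first. It then compares three options:

- the interval returned by the second half;
- the part of $O$ to the left of all its points, which labels them all 0;
- the part of $O$ to the right of all its points, which labels them all 1.

It returns the option with the largest score on its inner coins. Each round starts in the interval returned by the previous round. The expected score for $2^j$ stages does not depend on $O$; call it $2^jv_j$. Then $v_0=0$, and the first option shows that $v_j\ge v_{j-1}$.

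Let $m=2^j\ge4$, and condition on the inner coins of the two halves. One of the constant options disagrees with the first option on at least $m/4$ points of the first half. Its advantage over the first option has the form $Z-r$. Here $Z$ is conditionally a sum of at least $m^2/8$ independent fair signs, and $r$ is determined by the conditioning.

The inner coins of the halves have a sum of expected absolute value at most $m$. Therefore $Er\le(v_{j-1}+1)m$. Let $Z_0$ be an independent sum of exactly $m^2/8$ fair signs. Two applications of Jensen's inequality give
$$m(v_j-v_{j-1})\ge E(Z-r)_+\ge E(Z_0-Er)_+\ge m\Pr\big(Z_0\ge(v_{j-1}+2)m\big).$$

By the standard lower estimate for binomial tails, a sum of $k$ fair signs is at least $\lambda\sqrt k$ with probability at least $e^{-C\lambda^2}$ when $1\le\lambda\le\sqrt k/2$. Since $v_{j-1}\le v_J$, every $j\le J$ with $2^j\ge16(v_J+2)$ has $v_j-v_{j-1}\ge e^{-C(v_J+2)^2}$. Summing,
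$$v_J\ge\Big(J-\log_2\big(16(v_J+2)\big)\Big)e^{-C(v_J+2)^2}.$$
For large $J$ this forces $v_J\ge\sqrt{\ln J}/C$. Lemma 8 with $S=nv_J$ completes the proof. □

**Corollary 11:** *For $d\ge2$ and $e^{-d}\le\gamma\le1/(8d)$,*
$$\sup_{\mathrm{VCdim}(F)\le d}\rho_F(\gamma)=\Theta\left(\sqrt{d\gamma\ln\frac1{d\gamma}}\right),$$
*with absolute constants. Moreover, every nonempty class falls into one of three cases.*

1. *If its Littlestone dimension is finite, then $\rho_F(\gamma)=0$.*
2. *If its VC-dimension is infinite, then $\rho_F(\gamma)=1/2$.*
3. *Otherwise, for all sufficiently small $\gamma$,*
$$\frac1C\sqrt{\gamma\ln\ln(1/\gamma)}\le\rho_F(\gamma)\le Cd\sqrt\gamma\,\ln\ln(1/\gamma).$$

**Proof** The first statement combines Theorems 5 and 9, and case 3 combines Theorems 7 and 10. In case 1, regret $o(T)$ is attainable on arbitrary sequences [5], and fair labels show that the rate is nonnegative. In case 2, take fair labels and the uniform distribution on a shattered set much larger than $T^2$. The prediction $\hat y_t=1/2$ gives the matching upper bound. □

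## 6 Conclusions

A single strategy competes with a VC class under arbitrary labels, with regret controlled by the ages of the examples. For drift $\gamma\ge e^{-d}$ it is optimal up to a constant factor, and it loses nothing in order by not knowing how much drift occurs or when. Steady drift forces an extra factor over the noise-free rate $\sqrt{d\gamma}$. That factor is $\sqrt{\log(1/(d\gamma))}$ in high dimension, and lies between two powers of $\log\log(1/\gamma)$ for a fixed VC class of infinite Littlestone dimension.

We have not determined the exponent of the iterated logarithm, which lies between $1/2$ and $1$. Our upper bounds use the independence of the examples, and we do not know whether they persist when the distributions react to past trials. We make no claim that the strategy is computationally efficient.

## Appendix

### Proof of Lemma 1

Fix a color $c$ and a function $f$. Write $\alpha_t=\alpha_t^c(f)$, and let $n_t$ be the value of $\ln N(V,R)$ after $t$ trials. There are three possibilities.

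- If $c_t=c$, trial $t$ contributes $\ln(1+\alpha_t)+n_{t-1}-n_t$ to $\ln(1/q_T(f))$.
- If $c_t=c+1$, then $n_t-n_{t-1}=\ln(1+\alpha_t)$.
- If $c_t=c+2$, then $n_t=n_{t-1}$.

Since $n_0=0\le n_T$, the trials of color $c$ contribute at most $\sum_t\alpha_t$. Summing over $c$ proves the first claim.

For the second claim it suffices to bound $E\max_f\sum_t\alpha_t^c(f)$ for one color. Put $H=2d\ln(1+T/d)$. We will twice use the following observation: if at most $e^H$ variables $X_i$ each have $Ee^{X_i}\le1$, then $E\max_iX_i\le H$.

*Passing to the trials of color $c+1$.* Let $\zeta_t(f)=1[c_t=c+1]\,\alpha_t^c(f)$. Condition on all the examples. Then $\alpha_t$ is determined by the earlier colors, and
$$E\big[e^{-\zeta_t}\mid c_1,\dots,c_{t-1}\big]=1-(1-e^{-\alpha_t})/3\le e^{-\alpha_t/6}.$$
Thus $E\exp\sum_t(\alpha_t/6-\zeta_t)\le1$ for each labeling. By (F1),
$$E\max_f\sum_t\alpha_t^c(f)\le6H+6E\max_f\sum_t\zeta_t(f).\tag{A.1}$$

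*Reversing time.* Let $\mathcal K$ record which trials have color $c$, together with their examples. The variables $\zeta_t(f)$ depend on $f$ only through its labels on those examples.

Let $R_t$ be the multiset of examples of color $c+1$ among the first $t$ trials. Let $\mathcal G_t$ be generated by $\mathcal K$, $R_t$, and the colors and examples after trial $t$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $\zeta_t(f)$ is $\mathcal G_{t-1}$-measurable.

Put $b_t=\max_fE[\zeta_t(f)\mid\mathcal G_t]$. Since $e^z\le1+2z$ on $[0,1]$, we have $E[e^{\zeta_t(f)-2b_t}\mid\mathcal G_t]\le1$. Multiply these inequalities in reverse time, and apply (F1) conditionally on $\mathcal K$. This gives
$$E\max_f\sum_t\zeta_t(f)\le H+2\sum_tEb_t.\tag{A.2}$$

*Bounding one trial.* Fix $t$. For the class $V$ associated with $f$ and color $c$ on trial $t$, and for $z\in R$, define
$$\varphi_f(z,R)=\frac{N(V,R)}{N(V,R-z)}-1\in[0,1].$$
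Then $\zeta_t(f)=1[c_t=c+1]\,\varphi_f(x_t,R_t)$.

The difference $N(V,R)-N(V,R-z)$ counts the pairs of labelings that differ only at $z$. Also $N(V,R-z)\ge N(V,R)/2$. So (F2) gives
$$\sum_{z\in R}\varphi_f(z,R)\le2d.\tag{A.3}$$

By independence, the maximizing $f$ in $b_t$ can be chosen as a function of $(\mathcal K,R_t)$. Substituting this choice gives a function $\varphi$, depending on $\mathcal K$, that still satisfies (A.3) and has
$$Eb_t=E\big[1[c_t=c+1]\,\varphi(x_t,R_t)\big].$$

Exchanging the colors $c+1$ and $c+2$ on a trial $s\le t$ preserves probabilities and leaves $\mathcal K$ unchanged. Hence
$$E\big[1[c_s=c+1]\,\varphi(x_s,R_t)\big]=\int p_s(z)\,E\big[1[c_s=c+2]\,\varphi(z,R_t+z)\big]\,dz.\tag{A.4}$$

Draw $z\sim P_t$ independently of everything else. Put $\psi=\varphi(z,R_t+z)$ and
$$a'=\sum_{s\le t:\ c_s=c+2}\min\{1,p_s(z)/p_t(z)\}.$$
Equation (A.4) with $s=t$ gives $Eb_t\le E\psi$. Summing (A.4) over $s\le t$ and using (A.3) gives $E[a'\psi]\le2d$.

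Given $z$, the variable $a'$ has mean $a_t(z)/3$ and variance at most $a_t(z)/3$. Chebyshev's inequality gives $\Pr(a'<a_t(z)/6\mid z)\le12/a_t(z)$. Therefore
$$Eb_t\le P_t(a_t\le\theta_t)+\frac{12}{\theta_t}+\frac6{\theta_t}E[a'\psi]\le P_t(a_t\le\theta_t)+\frac{24d}{\theta_t}.$$
Combining this with (A.1) and (A.2) proves the lemma. □
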